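# Transfer entropy on functional data: the fine-mesh limit, reversal on analytic curves, and repair by measurement noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer entropy, the nonparametric form of Granger causality, is computed from finitely many measurements, whereas functional data are curves. We determine when its fine-mesh limit is a property of the curves alone.

For any two processes that are continuous in probability and have finite mutual information, that information splits into two directed parts and a third part, carried by the fixed times at which both filtrations jump. Transfer entropy with full history has the same limit along all dense measurement schemes exactly when the third part vanishes. For analytic curves the third part is everything. Given any two Markov equivalent DAGs, we construct a historical functional linear model with the first graph in which exact measurements on a common uniform mesh yield the second.

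Measurement noise removes this failure. In smooth nonlinear historical additive noise models observed from their time origin, Gaussian errors of any fixed positive variance make transfer entropy recover the true DAG as a common uniform mesh is refined. This requires causal minimality, a joint law equivalent to the product of its marginals with finite relative entropy, and no filtration jumps after time zero. It requires neither stationarity nor a parametric law for the noise curves. All results concern population quantities.

## 1 Introduction

Causal structure learning asks which of several measured variables influence which others. When each variable is a curve over time, there are two ways to proceed. Granger causality (Granger, 1969) and transfer entropy (Schreiber, 2000) ask whether the recorded past of one variable helps to predict the next recorded value of another. Functional methods treat each curve as one random object and test independence between such objects.

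Laumann et al. (2023) developed kernel tests for the second approach. On data about corruption and income inequality, they obtained the direction opposite to the one found by Granger causality. They left open how their approach relates to transfer entropy.

One might expect disagreements of this kind to disappear with dense measurements, no measurement error and no linearity assumption. As a motivating example, let $\xi_0,\xi_1,\xi_2,\eta$ be independent standard normal variables, and set

$$X(t)=\xi_0+\xi_1t+\xi_2t^2,\qquad Y(t)=\int_0^t 30(6s^2-6st+t^2)X(s)\,ds+\eta t^5. \tag{1}$$

The past of $X$ drives $Y$, with no feedback and no confounder. Yet with exact measurements on the mesh $\{0,h,2h,\dots\}$, the transfer entropy from $X$ to $Y$ is zero for every $h$. The transfer entropy from $Y$ to $X$ tends to the whole mutual information as $h\to0$. If Gaussian errors of any fixed positive variance are added to the measurements, the two limits are exchanged and the answer becomes correct. This paper gives general theorems behind both effects.

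Section 2 introduces the setting and reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendices.

Our main contribution is Theorem 1. For two processes with finite continuous-time transfer entropies, it identifies the smallest and largest limits of sampled transfer entropy and characterises when they agree. It assumes no model for the processes. We then prove the following.

- For analytic curves with finite information, the choice of sampling rates can impose any causal order. Even on a common uniform mesh, any graph Markov equivalent to the true one can appear (Theorem 2).
- In smooth additive models for a cause and an effect, Gaussian errors keep the spurious transfer entropy bounded. It vanishes if the information is finite and the filtrations have no common jump after time zero (Theorem 3).
- Under the conditions listed in the abstract, conditional transfer entropy recovers the whole DAG (Theorem 4).

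## 2 Background and Related Work

### 2.1 Functional Data Analysis

A *curve* is a real process on $[0,1]$ that is continuous in probability. The letters $X$ and $Y$ may also denote finite groups of curves. We write

$$\mathcal F_t=\sigma(X(s):s<t),\qquad \mathcal G_t=\sigma(Y(s):s<t),$$

and identify $\sigma$-fields that agree up to null sets. Thus $\mathcal F_0$ is trivial, and $X(t)$ is $\mathcal F_t$-measurable for $t>0$.

Let $\mathcal F_{t+}=\bigcap_{s>t}\mathcal F_s$. We say that $X$ has an *information jump* at $t\in[0,1)$ if $\mathcal F_{t+}\ne\mathcal F_t$, and we call $\mathcal F_{0+}$ the *germ* of $X$. Brownian motion and the Poisson process have no information jumps. A curve with analytic paths, such as a finite Fourier or monomial expansion, has $\mathcal F_{0+}=\mathcal F_1$. Its only possible jump is at zero.

A *recording* specifies, for each $n$ and each curve, a finite mesh in $[0,1)$ and a measurement $Z^X(s)$ at each mesh point $s$. The measurement is a function of $X(s)$ and an error variable. Error variables are independent of one another and of the curves. Meshes may be irregular and may differ between curves.

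Let $\mathcal F^n_t$ and $\mathcal G^n_t$ be generated by the measurements of $X$ and $Y$ before time $t$. The recording is *dense* if, for all $s<t$, the value $X(s)$ is a limit in probability of $\mathcal F_t^n$-measurable variables, and likewise for every other curve. Provided the mesh gaps tend to zero, this covers:

- *exact* recordings, with $Z^X(s)=X(s)$;
- rounding with increasing precision;
- additive Gaussian errors of fixed variance, by local averaging.

The *noisy recording* is the one with common mesh $\{0,1/n,\dots,(n-1)/n\}$ and $Z^X(s)=X(s)+\sigma_Xe^X_s$. Here the $e^X_s$ are standard normal, and each curve has its own fixed $\sigma_X>0$.

### 2.2 Transfer Entropy

The transfer entropy of a recording, with full history and summed over the mesh of $Y$, is

$$\mathrm{TE}^n_{X\to Y}=\sum_s I\big(Z^Y(s);\mathcal F^n_s\mid\mathcal G^n_s\big). \tag{2}$$

For Gaussian variables each term is half the Granger log variance ratio (Barnett et al., 2009).

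For a partition $\tau$ of $[0,1]$ into blocks $(a,b)$, put

$$T^\tau_{X\to Y}=\sum_{(a,b)}I(\mathcal F_a;\mathcal G_b\mid\mathcal G_a),\qquad D(a,b)=I(\mathcal F_b;\mathcal G_b\mid\mathcal F_a\vee\mathcal G_a),\qquad D^\tau=\sum_{(a,b)}D(a,b).$$

The chain rule gives the familiar decomposition (Geweke, 1982; Amblard and Michel, 2013)

$$I(X;Y)=T^\tau_{X\to Y}+T^\tau_{Y\to X}+D^\tau. \tag{3}$$

Refining $\tau$ increases $T^\tau_{X\to Y}$, because for $a<c<b$,

$$I(\mathcal F_a;\mathcal G_b\mid\mathcal G_a)\le I(\mathcal F_a;\mathcal G_c\mid\mathcal G_a)+I(\mathcal F_c;\mathcal G_b\mid\mathcal G_c).$$

The *continuous-time transfer entropy* is $T_{X\to Y}=\sup_\tau T^\tau_{X\to Y}$.

This use of partitions is due to Weissman et al. (2013), the closest earlier work. Their directed information is $\inf_\tau(T^\tau_{X\to Y}+D^\tau)$, and they prove a conservation law for it. Their blocks contain entire path segments, whereas (2) conditions on measurements only.

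Newton (2016) treats Gaussian diffusions, and Spinney et al. (2017) give a pathwise formulation with applications to jump processes. Cooper and Edgar (2019) give conditions for the convergence of sampled transfer entropy, assuming that the sampled transition kernels form projective systems. We make no such assumption.

Sampling and measurement error are both known to create spurious Granger causality (Sims, 1971; Newbold, 1978; Barnett and Seth, 2017). In the other direction, Jiang et al. (2016) observed that noise can help cross-mapping methods in nonlinear dynamical systems. We know of no earlier general consistency theorem for transfer entropy that relies on measurement noise.

### 2.3 Causal Structure Learning

Let $X_1,\dots,X_d$ have joint law $P$, and let $Q$ be the product of their marginal laws. We write $-i$ for all indices except $i$, and $-ij$ for all except $i$ and $j$. When $\mathrm{KL}(P\|Q)<\infty$, the *conditional transfer entropy* is

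$$\mathrm{CTE}^n_{j\to i}=\mathrm{TE}^n_{X_{-i}\to X_i}-\mathrm{TE}^n_{X_{-ij}\to X_i}\ \ge 0.$$

A recording *yields* a directed graph if $\mathrm{CTE}^n_{j\to i}\to0$ on its non-edges and $\liminf_n\mathrm{CTE}^n_{j\to i}>0$ on its edges.

A *historical model* with DAG $G$ has independent noises $U_1,\dots,U_d$. For every $t$, the path of $X_i$ on $[0,t)$ is a measurable function of $U_i$ and the parent paths $X_{\mathrm{pa}(i)}$ on $[0,t)$. We use three properties of such a model.

- It is *minimal* if, for each edge $j\to i$, the curves $X_i$ and $X_j$ are conditionally dependent given $X_{\mathrm{pa}(i)\setminus j}$.
- It is *regular* if $P$ and $Q$ are equivalent and $\mathrm{KL}(P\|Q)<\infty$.
- It is *smooth additive* if
$$X_i(t)=\int_0^t g_i\big(s,t,X_{\mathrm{pa}(i)}(s)\big)\,ds+U_i(t), \tag{4}$$
where $g_i(s,t,x)$ is continuous and $\nabla_xg_i$, $\nabla_x^2g_i$ and $\partial_s\nabla_xg_i$ are bounded. The curves must have continuous paths and bounded second moments, and satisfy $E|X_i(t)-X_i(s)|^4\le C|t-s|^2$.

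The last bound permits paths as rough as Brownian motion. Taking $g_i=\sum_j\beta_{ij}(s,t)x_j$ gives the historical functional linear model of Malfait and Ramsay (2003), in the multivariate form of Laumann et al. (2023).

Quinn et al. (2015) proved graph recovery by directed information for positive laws in discrete time. For stochastic differential equations, Manten et al. (2025) and Boeken and Mooij (2026) relate the graph to conditional independences between entire path segments.

## 3 Methods

### 3.1 Transfer entropy on functional data

Define the information shared at the instant $t$ by

$$J_t=I(\mathcal F_{t+};\mathcal G_{t+}\mid\mathcal F_t\vee\mathcal G_t).$$

It vanishes unless both $X$ and $Y$ have an information jump at $t$.

**Theorem 1.** *Let $X$ and $Y$ be continuous in probability.*

*(a) Every dense recording satisfies*
$$\liminf_n\mathrm{TE}^n_{X\to Y}\ge T_{X\to Y},\qquad \mathrm{TE}^n_{X\to Y}+\mathrm{TE}^n_{Y\to X}\le I(X;Y).$$

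*(b) Along some dense recording, $\mathrm{TE}^n_{X\to Y}\to T_{X\to Y}$ and $\mathrm{TE}^n_{X\to Y}+\mathrm{TE}^n_{Y\to X}\to I(X;Y)$. The recording can be taken exact if $I(X;Y)<\infty$.*

*(c) If $I(X;Y)<\infty$, then*
$$I(X;Y)=T_{X\to Y}+T_{Y\to X}+\sum_{t\in[0,1)}J_t. \tag{5}$$

*Consequently, if $T_{X\to Y}$ and $T_{Y\to X}$ are finite, the smallest and largest limits of $\mathrm{TE}^n_{X\to Y}$ over dense recordings are $T_{X\to Y}$ and $I(X;Y)-T_{Y\to X}$. They agree if and only if $I(X;Y)<\infty$ and every $J_t$ is zero.*

*Proof.* See Appendix A.

The main step is (c). It says that a finite amount of instantaneous dependence cannot be spread diffusely over time, even when there are hidden common causes. The recording in (b) samples $Y$ much more finely than $X$, and it credits all of $\sum_tJ_t$ to the direction $Y\to X$.

### 3.2 Causal structure learning on functional data

#### 3.2.1 Exact measurements

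For analytic curves, both directed terms in (5) are zero and $J_0=I(X;Y)$. Transfer entropy then reports the order in which the measurements reveal the germs.

**Theorem 2.**

*(a) Let $X_1,\dots,X_d$ be any analytic curves with $\mathrm{KL}(P\|Q)<\infty$, numbered in any order. There is a dense exact recording on uniform meshes with steps $h_1<\dots<h_d$ along which*
$$\mathrm{CTE}^n_{j\to i}\to\begin{cases}I\big(X_i;X_j\mid X_m:\ m<i,\ m\ne j\big),&j<i,\\0,&j>i.\end{cases}$$

*(b) Let $G$ and $G'$ be any Markov equivalent DAGs. There is a minimal, regular, smooth additive model with graph $G$ whose exact recording on the common mesh $\{0,1/n,\dots,(n-1)/n\}$ yields $G'$. The model is linear with polynomial kernels. Its noises are analytic Gaussian curves with full support in $L^2[0,1]$. If $G'\ne G$, no historical functional linear model with bounded kernels and graph $G'$ has the same law.*

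*Proof.* See Appendix B.

In (b), historical linear regression leaves independent residuals for $G$ and cannot do so for $G'\ne G$. Transfer entropy and the regression-based approach can therefore disagree at the population level, with regression giving the right answer.

#### 3.2.2 Noisy measurements

Exact measurements reveal a signal however small it is. With errors, a signal becomes visible only once it is large enough. Near the origin, an integral of $X$ is small compared with $X$, so errors prevent the effect from revealing much before the cause does. The next theorem makes this precise.

**Theorem 3.** *Let $Y(t)=\int_0^tg(s,t,X(s))\,ds+U(t)$, with $U$ independent of $X$, satisfy the smooth additive conditions. The cause $X$ may be a group of curves. Use the noisy recording.*

*(a) The sequence $\mathrm{TE}^n_{Y\to X}$ is bounded. If $I(X;Y)=\infty$, then $\mathrm{TE}^n_{X\to Y}\to\infty$.*

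*(b) If $I(X;Y)<\infty$ and $J_t=0$ for all $t>0$, then*
$$\mathrm{TE}^n_{X\to Y}\to I(X;Y),\qquad\mathrm{TE}^n_{Y\to X}\to0.$$

*In particular, if $X$ and $Y$ are dependent and one of them has no information jump after time zero, then $\mathrm{TE}^n_{Y\to X}/\mathrm{TE}^n_{X\to Y}\to0$.*

*Proof.* See Appendix C.

**Theorem 4.** *Consider a minimal, regular historical model with DAG $G$ in which no curve has an information jump after time zero. Assume one of the following.*

*(i) The germ of each curve is independent of the germ of its parents, and the recording is any dense recording.*

*(ii) The model is smooth additive, and the recording is the noisy recording.*

*Then the recording yields $G$, and $\mathrm{TE}^n_{X_{-i}\to X_i}\to I(X_i;X_{\mathrm{pa}(i)})$ for every $i$.*

*Proof.* See Appendix D.

The models of Theorem 2(b) fall under case (ii). The same curves on the same meshes thus yield $G'$ when measured exactly and $G$ when Gaussian errors are added.

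## 4 Examples

### 4.1 The motivating example

The kernel in (1) maps $1$ and $s$ to zero, and $s^2$ to $t^5$. Hence $Y(t)=(\xi_2+\eta)t^5$ and $I(X;Y)=\frac12\log2$.

On the exact mesh with step $h<1/2$, the value $Y(h)$ determines $Y$ and is independent of $X(0)$. So $\mathrm{TE}_{X\to Y}=0$. The only nonzero term of $\mathrm{TE}_{Y\to X}$ occurs at time $2h$. It equals

$$I(\xi_2;\xi_2+\eta\mid\xi_1+h\xi_2)=\tfrac12\log\Big(1+\frac1{1+h^2}\Big)\longrightarrow\tfrac12\log2.$$

For the noisy recording, Theorem 3(b) gives the opposite pair of limits.

### 4.2 Infinite information

Exact recordings can also fail without information jumps. Let $W$ and $B$ be independent Brownian motions, and put

$$X(t)=\int_0^tW(s)\,ds,\qquad Y(t)=\int_0^tX(s)\,ds+\int_0^t(t-s)B(s)\,ds.$$

We show that on the exact common mesh with step $1/n$, the spurious term $\mathrm{TE}^n_{Y\to X}$ grows at least linearly in $n$. By Theorem 3(a), it stays bounded once errors are added.

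By scaling, take the step to be one. Let $a_1=X(1)$, and let $a_k$ be the second backward difference of $X$ at $k\ge2$. These variables have variances $1/3,2/3,2/3,\dots$. Neighbours have covariance $1/6$, and all other pairs are uncorrelated. The innovations of $X$ therefore satisfy $v_{k+1}=a_{k+1}-\theta_kv_k$, where

$$\theta_1=\tfrac12,\qquad\theta_{k+1}=\frac1{4-\theta_k}\longrightarrow\theta=2-\sqrt3.$$

For $k\ge4$, let $y_k$ be the third backward difference of $Y$ at $k$. Its covariances with $a_{k-2},\dots,a_{k+1}$ are $(1,11,11,1)/24$, and it is uncorrelated with earlier $a_l$. Hence

$$\operatorname{Cov}(v_{k+1},y_k)\to\frac{1-11\theta+11\theta^2-\theta^3}{24}=-\frac{\theta(1-\theta)}4\ne0.$$

The term of $\mathrm{TE}_{Y\to X}$ at time $k+1$ is at least $I(v_{k+1};y_k)$. Both variances are bounded, so this term is bounded away from zero for large $k$.

### 4.3 Models that satisfy the assumptions

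Suppose that each $U_i$ in (4) is Gaussian, and that the integral term has finite expected squared norm in the Cameron–Martin space of $U_i$. By the Cameron–Martin theorem, $P$ is equivalent to the product of the noise laws and has finite relative entropy with respect to it. The model is therefore regular, and $X_i$ has the same information jump times as $U_i$.

Besides analytic curves, two large Gaussian families have no jump after time zero.

*Moving averages.* Let $U(t)=\int_0^t\varphi(t-s)\,dW(s)$, where $\varphi\in L^2$ is not almost everywhere zero on any interval $(0,\varepsilon)$. By Titchmarsh's convolution theorem, $U$ generates the Brownian filtration. It has no jump even at zero, so case (i) of Theorem 4 applies. This family includes infinitely differentiable curves.

*Stationary curves.* Let $U$ have an even spectral density $f$ that is nonincreasing on $(0,\infty)$, as for Matérn and squared-exponential covariances. Let $H_t$ be the closed span of $\{e^{is\omega}:0\le s<t\}$ in $L^2(f)$. For $c<1$, the dilation $\phi(\omega)\mapsto\phi(c\omega)$ has norm at most $c^{-1/2}$, and it tends strongly to the identity as $c\uparrow1$. For $t>0$ it maps $\bigcap_{s>t}H_s$ into $H_t$. These two spaces are therefore equal, and so are the Gaussian $\sigma$-fields $\mathcal F_{t+}$ and $\mathcal F_t$.

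## 5 Discussion and Conclusion

For curves with finite mutual information, the only obstruction to a mesh-independent transfer entropy is dependence revealed in both curves at a fixed instant. Analytic curves are the extreme case. Under the conditions of Theorem 4, the transfer entropy into a curve converges to its mutual information with its parents. Conditional transfer entropy then detects exactly the edges that are needed at the level of whole curves, and it orients them.

Theorems 3 and 4 assume that observation starts when the mechanisms start, and they exclude feedback and hidden confounding. All four theorems use the full recorded history, so they do not cover statistics with a fixed number of lags.

Theorem 4 implies that a fixed threshold separates edges from non-edges on all sufficiently fine meshes. Both the threshold and the required fineness depend on the law, and we give no finite-sample rates. We also do not know whether the condition on later jumps in Theorem 3(b) can be removed.

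## Appendix A. Proof of Theorem 1

Mutual information and conditional mutual information are suprema over finite-valued functions of their first two arguments. They obey the chain rule and the data processing inequality (Pinsker, 1964; Wyner, 1978). Write $I(s,t)=I(\mathcal F_s;\mathcal G_t)$ and $I^n(s,t)=I(\mathcal F^n_s;\mathcal G^n_t)$.

Say that $\sigma$-fields $\mathcal A_n$ *approximate* $\mathcal A$ if every $\mathcal A$-measurable variable is a limit in probability of $\mathcal A_n$-measurable variables. It suffices to check this on generating variables, because the property is preserved by continuous functions and by limits in probability.

**Lemma 1.** *If $\mathcal A_n$ and $\mathcal B_n$ approximate $\mathcal A$ and $\mathcal B$, then $\liminf_n I(\mathcal A_n;\mathcal B_n)\ge I(\mathcal A;\mathcal B)$.*

*Proof.* Let $A$ and $B$ be finite-valued and measurable for $\mathcal A$ and $\mathcal B$. Choose $A_n$ and $B_n$ on the same alphabets, measurable for $\mathcal A_n$ and $\mathcal B_n$, that equal $A$ and $B$ with probability tending to one. Then $I(A_n;B_n)\to I(A;B)$. Take the supremum over $A$ and $B$. ∎

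In each application, data processing supplies the opposite inequality. In particular, $I^n(s,t)\to I(s,t)$ for every dense recording.

### Part (a)

Let $T^{\tau,n}$ be $T^\tau_{X\to Y}$ computed from the recorded filtrations. It equals $\mathrm{TE}^n_{X\to Y}$ when $\tau$ contains all mesh points. By monotonicity under refinement, $\mathrm{TE}^n_{X\to Y}\ge T^{\tau,n}$ for every $\tau$.

Fix a block $(a,b)$ and a finite-valued $\mathcal F_a$-measurable variable $A$. Choose $\mathcal F^n_a$-measurable $A_n$ on the same alphabet with $P(A_n\ne A)\to0$. By Fano's inequality and Lemma 1,

$$I(\mathcal F^n_a;\mathcal G^n_b\mid\mathcal G^n_a)\ge I(A_n;\mathcal G^n_b\mid\mathcal G^n_a)=I(A;\mathcal G^n_b)-I(A;\mathcal G^n_a)+o(1)\to I(A;\mathcal G_b\mid\mathcal G_a).$$

Taking the supremum over $A$ and summing over blocks gives

$$\liminf_nT^{\tau,n}\ge T^\tau_{X\to Y}. \tag{6}$$

This proves the first inequality. Identity (3) for the recorded filtrations gives the second:

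$$\mathrm{TE}^n_{X\to Y}+\mathrm{TE}^n_{Y\to X}\le I^n(1,1)\le I(X;Y). \tag{7}$$

### Part (b)

Record $X$ at $s_l=l/n$ for $1\le l<n$, rounded to the finite grid $2^{-n}\mathbb Z\cap[-n,n]$. Omit the rounding if $I(X;Y)<\infty$. Let $A_l$ consist of the first $l$ measurements, so that $I(A_l;Y)<\infty$ in either case.

Record $Y$ exactly, on a mesh disjoint from that of $X$. With $s_n=1$, the chain rule gives

$$\mathrm{TE}^n_{X\to Y}=\sum_{l=1}^{n-1}\big[I(A_l;\mathcal G^n_{s_{l+1}})-I(A_l;\mathcal G^n_{s_l})\big].$$

Hold $n$ fixed and let the gaps in the mesh of $Y$ tend to zero. By Lemma 1, the sum tends to $\sum_lI(A_l;\mathcal G_{s_{l+1}}\mid\mathcal G_{s_l})\le T_{X\to Y}$. We may thus choose this mesh with gaps below $1/n$ and with $\mathrm{TE}^n_{X\to Y}\le T_{X\to Y}+1/n$. Part (a) then gives convergence.

Because the meshes are disjoint, the instantaneous term in (3) vanishes for the recorded filtrations. The two transfer entropies therefore sum to $I^n(1,1)$, which tends to $I(X;Y)$.

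### Part (c)

By (3) and monotonicity, $D^\tau$ decreases under refinement and

$$\inf_\tau D^\tau=I(X;Y)-T_{X\to Y}-T_{Y\to X}.$$

We must show that this infimum is $\sum_tJ_t$.

Work on the product of the two path spaces. In this part $P$ is the law of $(X,Y)$, $Q=P_X\otimes P_Y$ and $L=dP/dQ$. For any density $\Lambda$, put $\Lambda_{s,t}=E_Q[\Lambda\mid\mathcal F_s\otimes\mathcal G_t]$. Then $I(s,t)=E_P\log L_{s,t}$, and

$$D(a,b)=I(b,b)-I(b,a)-I(a,b)+I(a,a).$$

The fields $\Lambda_{s,t}$ are two-parameter martingales in the sense of Cairoli and Walsh (1975). The argument below is an entropy analogue of the fact that a Hilbert–Schmidt operator has no diagonal along a continuous chain of projections (Gohberg and Krein, 1970).

**Lower bound.** As $b\downarrow t$, the densities $L_{b,b}$, $L_{b,t}$ and $L_{t,b}$ converge in $L^1(Q)$ to the corresponding conditional expectations with $t+$ in place of $b$. For product functions this is reverse martingale convergence, and linear combinations of product functions are dense in $L^1(Q)$.

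By Jensen's inequality, the variables $L_{s,t}\log L_{s,t}$ are uniformly integrable under $Q$. Hence $D(t,b)\to J_t$.

Any partition can be refined so that finitely many prescribed times are left endpoints of arbitrarily short blocks. It follows that $D^\tau\ge\sum_tJ_t$ for every $\tau$.

**Upper bound.** We use the conditional Gibbs inequality. Let $\mathcal A\subset\mathcal B$, and write $L_{\mathcal A}=E_Q[L\mid\mathcal A]$. If $k>0$ is $\mathcal B$-measurable and $E_Q[k\mid\mathcal A]=1$, then $E_P[kL_{\mathcal A}/L_{\mathcal B}]\le1$. By Jensen's inequality,

$$E_P\log k\le E_P\log L_{\mathcal B}-E_P\log L_{\mathcal A}. \tag{8}$$

**Lemma 2.** *For each $\varepsilon>0$ there are $\eta>0$ and a bounded, nondecreasing, left-continuous function $u$ on $[0,1]$ with the following property. If $\mathcal J$ is any set of blocks of any partition, and $u(b)-u(a)\le\eta$ for all $(a,b)\in\mathcal J$, then $\sum_{\mathcal J}D(a,b)\le\varepsilon$.*

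*Proof.* **Step 1: a simple approximating density.** Choose finite-valued functions $A$ of $X$ and $B$ of $Y$ with $I(A;B)\ge I(X;Y)-\varepsilon/4$. For small $\gamma>0$, the density

$$\Lambda=(1-\gamma)E_Q[L\mid A,B]+\gamma$$

satisfies $E_P\log(L/\Lambda)\le\varepsilon/2$. It is bounded above and away from zero. Put $P'=\Lambda Q$. The constants $C_1,C_2,C_3$ below do not depend on the partition, on $\mathcal J$ or on $\eta$.

Let $p_s$ be the vector of conditional probabilities of the values of $A$ given $\mathcal F_s$. Define $q_t$ similarly from $B$ and $\mathcal G_t$. Then $\Lambda_{s,t}=p_s^\top\Gamma q_t$ for a fixed matrix $\Gamma$.

Set $u(t)=E|p_t|^2$. By martingale convergence $u$ is left-continuous, and $u(b)-u(a)=E|p_b-p_a|^2$.

**Step 2: removing simultaneous dependence from $P'$.** Let the partition be $0=\tau_0<\dots<\tau_K=1$, and put $\mathcal H_j=\mathcal F_{\tau_j}\otimes\mathcal G_{\tau_j}$. For the $j$th block $(a,b)$, define

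$$z_j=\frac{\Lambda_{b,a}\Lambda_{a,b}}{\Lambda_{a,a}\Lambda_{b,b}}\quad\text{if }(a,b)\in\mathcal J,\qquad z_j=1\quad\text{otherwise}.$$

Since $E_Q[\Lambda_{a,b}\mid\mathcal F_b\otimes\mathcal G_a]=\Lambda_{a,a}$, we have $E_{P'}[z_j\mid\mathcal H_{j-1}]=1$. So $\Pi_k=\prod_{j\le k}z_j$ is a $P'$-martingale.

With $\Delta p=p_b-p_a$ and $\Delta q=q_b-q_a$,

$$\Lambda_{b,a}\Lambda_{a,b}-\Lambda_{a,a}\Lambda_{b,b}=(\Delta p^\top\Gamma q_a)(p_a^\top\Gamma\Delta q)-\Lambda_{a,a}\,\Delta p^\top\Gamma\Delta q.$$

Thus $|z_j-1|\le C_1|\Delta p||\Delta q|$. The two increments are independent under $Q$, and the terms $E|\Delta q|^2$ sum to at most one over the blocks. As $\Lambda$ is bounded,

$$\sum_jE_{P'}(z_j-1)^2\le C_2\eta.$$

Let $\kappa$ be the first $k$ with $\Pi_k\notin[1/2,2]$, or $K$ if there is none. Orthogonality of martingale increments gives

$$E_{P'}(\Pi_\kappa-1)^2\le4C_2\eta. \tag{9}$$

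**Step 3: comparison with $P$.** Put $M=\Pi_\kappa\Lambda_{\tau_\kappa,\tau_\kappa}$. This is a product with one factor per block. The factor for the $j$th block $(a,b)$ is

- $(\Lambda_{b,a}/\Lambda_{a,a})(\Lambda_{a,b}/\Lambda_{a,a})$ if $j\le\kappa$ and $(a,b)\in\mathcal J$;
- $\Lambda_{b,b}/\Lambda_{a,a}$ if $j\le\kappa$ and $(a,b)\notin\mathcal J$;
- $1$ if $j>\kappa$.

The event $\{j\le\kappa\}$ lies in $\mathcal H_{j-1}$. So (8) applies to each of these ratios, set to one off that event. A block in $\mathcal J$ contributes at most $I(b,a)+I(a,b)-2I(a,a)$ to $E_P\log M$. Any other block contributes at most $I(b,b)-I(a,a)$. Summing,

$$\sum_{\mathcal J}D(a,b)\le I(X;Y)-E_P\log M\le\frac\varepsilon2+E_P\log\frac\Lambda M.$$

Each $z_j$ is bounded above and away from zero, so stopping gives $|\log(\Lambda/M)|\le C_3$. If $|\Pi_\kappa-1|\le\delta<1/2$, then $\kappa=K$ and $\log(\Lambda/M)=-\log\Pi_K\le2\delta$. Hence

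$$E_P\log(\Lambda/M)\le2\delta+C_3\,P(|\Pi_\kappa-1|>\delta).$$

Fix $\delta<\min(\varepsilon/8,1/2)$. By (9) and $P\ll P'$, the last term is below $\varepsilon/4$ when $\eta$ is small, uniformly in the partition and in $\mathcal J$. ∎

Take $u$ and $\eta$ from Lemma 2. The set $S=\{t\in[0,1):u(t+)-u(t)\ge\eta\}$ is finite. Build a partition from left to right, never passing over a point of $S\cup\{1\}$.

- From $a\in S$, take $b>a$ so close to $a$ that $D(a,b)\le J_a+\varepsilon/|S|$.
- From $a\notin S$, take the largest permitted $b$ with $u(b)-u(a)\le\eta$. It exists by left-continuity, and it exceeds $a$.

If a step of the second kind stops short of $S\cup\{1\}$, then $u$ increases by more than $\eta$ over that step and the next. The construction therefore terminates. By Lemma 2, the resulting partition has $D^\tau\le\sum_tJ_t+2\varepsilon$. This proves (5).

The final assertion follows by applying (a) and (b) in both directions and then using (c). ∎

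## Appendix B. Proof of Theorem 2

### Part (a)

Record $X_i$ at the positive multiples of $h_i$ below one, and put $h_{d+1}=1$. Let $\mathcal A_i$ be generated by its measurements before time $h_{i+1}$.

An analytic curve is determined by its values on $(0,h_{i+1})$. For each $n$ we can therefore choose $h_d<1/n$, and then $h_{d-1},\dots,h_1$ in turn, so small that the following holds. At each of the first $n$ rationals of $[0,1]$, the value of $X_i$ is within $1/n$ of an $\mathcal A_i$-measurable variable with probability at least $1-1/n$. Then $\mathcal A_i$ approximates $\sigma(X_i)$ as $n\to\infty$.

For $R\subset-i$, let $R^-=\{m\in R:m<i\}$. All $\mathcal A_m$ with $m\in R^-$ are available before the first measurement of $X_i$. By Lemma 1,

$$\mathrm{TE}^n_{X_R\to X_i}\ge I\Big(\bigvee_{m\in R^-}\mathcal A_m;\mathcal A_i\Big)\to I(X_{R^-};X_i).$$

Before time $h_{i+1}$, no curve with index above $i$ has been measured. The terms of (2) before that time thus sum to at most $I(X_{R^-};X_i)$. The later terms sum to at most $I(X_R;X_i)-I(X_R;\mathcal A_i)$, which tends to zero.

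Hence $\mathrm{TE}^n_{X_R\to X_i}\to I(X_{R^-};X_i)$. Subtracting the case $R=-ij$ from the case $R=-i$ proves the claim.

### Part (b)

**Construction.** Number the vertices in a topological order of $G$. Let $r(i)\in\{1,\dots,d\}$ be the position of $i$ in a topological order of $G'$. Choose coefficients $b_{ij}$ for which the scalar linear Gaussian model on $G$ with unit noise variances is faithful to $G$. Such coefficients exist (Spirtes et al., 2000, Theorem 3.2).

Put $q_i=(d+1)i$. Let $p_j$ be the orthogonal polynomial of degree $d$ for the weight $u^{q_j}$ on $[0,1]$, and set

$$\mu_{j,k}=\int_0^1p_j(u)u^{k+q_j}\,du.$$

Normalise $p_j$ so that $\mu_{j,d}=1$. Then $\mu_{j,k}=0$ for $0\le k<d$, and $\mu_{j,k}=O(1/k)$. With independent standard normal $e_{i,k}$, define

$$\beta_{ij}(s,t)=b_{ij}\,t^{q_i-q_j-1}p_j(s/t),\qquad U_i(t)=\sum_{k\ge d-r(i)}e_{i,k}\frac{t^{k+q_i}}{k!}.$$

Each kernel is a polynomial, since $q_i-q_j-1\ge d$ for an edge $j\to i$. Each $U_i$ is analytic. It has full support because its monomials span a dense subspace of $L^2[0,1]$.

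The kernel $\beta_{ij}$ maps $s^{k+q_j}$ to $b_{ij}\mu_{j,k}t^{k+q_i}$. Therefore

$$X_i(t)=\sum_{k\ge d-r(i)}\xi_{i,k}\frac{t^{k+q_i}}{k!},$$

where $\xi_{i,k}=e_{i,k}$ for $k<d$, and

$$\xi_{i,k}=\sum_{j\in\mathrm{pa}(i)}b_{ij}\mu_{j,k}\xi_{j,k}+e_{i,k}\qquad(k\ge d).$$

The vectors $\xi_{\cdot,k}$ are independent and nondegenerate, with uniformly bounded variances. For $k\ge d$ they are Markov to $G$, and hence to $G'$. The vector $\xi_{\cdot,d}$ is faithful to both graphs.

The model is smooth additive, and faithfulness at $k=d$ makes it minimal. Its relative entropy with respect to the product of the noise laws is

$$\tfrac12\sum_{k\ge d}\sum_iE\Big(\sum_jb_{ij}\mu_{j,k}\xi_{j,k}\Big)^2<\infty.$$

By the Feldman–Hájek dichotomy the two Gaussian laws are equivalent. So the model is regular.

**The limit of the recording.** Let $h=1/n$. All curves vanish at zero. Divide $X_i(t)$ by $t^{q_i+d-r(i)}$, and form the divided differences of the quotient at $h,2h,\dots,lh$. These generate the same $\sigma$-field as the measurements of $X_i$ at those times. For fixed $l$, they converge in $L^2$ to nonzero multiples of the first $l$ coefficients of $X_i$.

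Mutual information is continuous at nondegenerate Gaussian covariance matrices. So each term of $\mathrm{CTE}^n_{j\to i}$ converges to the corresponding term for the coefficient sequences.

The terms after time $lh$ sum to at most

$$I(X_{-i};X_i)-I\big(X_{-i}(h),\dots,X_{-i}(lh);\ X_i(h),\dots,X_i(lh)\big).$$

This tends to zero as $h\to0$ and then $l\to\infty$. We may therefore pass to the limit in the whole sum.

In the coefficient sequences, $\xi_{i,k}$ is revealed at step $k-d+r(i)+1$. For each $k$, the components thus appear in the order $r$. By independence across $k$, the limit of $\mathrm{CTE}^n_{j\to i}$ is zero if $r(j)>r(i)$. Otherwise it is

$$\sum_{k\ge d}I\big(\xi_{i,k};\xi_{j,k}\mid\xi_{m,k}:\ r(m)<r(i),\ m\ne j\big).$$

If $j\to i$ is not an edge of $G'$, every term vanishes by the Markov property. If it is an edge, the term $k=d$ is positive by faithfulness. The recording therefore yields $G'$.

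**No linear historical model has graph $G'\ne G$.** Choose an edge $j\to i$ of $G$ that is reversed in $G'$, so that $q_j<q_i$. Let $S\ni i$ be the set of parents of $j$ in $G'$. Suppose that

$$X_j(t)=\sum_{m\in S}\int_0^t\beta'_m(s,t)X_m(s)\,ds+U'(t),$$

with bounded kernels and with $U'$ independent of $X_S$.

Let $\zeta$ be the residual of $\xi_{i,d}$ after linear regression on $(\xi_{m,d})_{m\in S\setminus i}$. Take covariances with $\zeta$ on both sides. The left side gives $ct^{d+q_j}$, with $c\ne0$ by faithfulness. On the right only $m=i$ contributes, and it gives $O(t^{d+q_i+1})$. This is a contradiction as $t\to0$. ∎

## Appendix C. Proof of Theorem 3

Write $f(t)=\int_0^tg(s,t,X(s))\,ds$. Constants below do not depend on $n$, $t$ or $\delta$.

**Lemma 3.** *There are $\mathcal F^n_t$-measurable variables $\hat f(t)$ with $E|\hat f(t)-f(t)|^2\le C/n$.*

*Proof.* Put $m=\lceil\sqrt n\rceil$ and $w=m/n$. The interval $B_l=[lw,(l+1)w)$ contains $m$ mesh points whenever $B_l\subset[0,1)$. Let $\bar X_l$ and $\bar e_l$ be the averages of $X$ and of its measurement errors over those points. Define

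$$\hat f(t)=\sum_{l:\,B_l\subset[0,t)}\int_{B_l}g(s,t,\bar X_l+\bar e_l)\,ds.$$

The omitted interval has length below $w$, and $|g|\le C(1+|x|)$. It contributes $O(w)$ to the error in $L^2$.

On $B_l$, Taylor expansion of both terms about $\bar X_l$ gives

$$g(s,t,\bar X_l+\bar e_l)-g(s,t,X(s))=\nabla_xg(s,t,\bar X_l)\cdot\big(\bar e_l+\bar X_l-X(s)\big)+O\big(|\bar e_l|^2+|X(s)-\bar X_l|^2\big).$$

We integrate, sum over $l$, and bound the three contributions in $L^2$.

- The remainder contributes $O(1/m+w)$, by the fourth-moment condition.
- Given $X$, the terms in $\bar e_l$ are independent and centred, each with variance $O(w^2/m)$. There are at most $1/w$ of them, so their sum has variance $O(1/n)$.
- In the terms in $\bar X_l-X(s)$, freezing the first argument of $\nabla_xg$ at $lw$ costs $O(w)$ in total. What remains is a bounded multiple of
$$\int_{B_l}(\bar X_l-X(s))\,ds=\sum_{k/n\in B_l}\int_{k/n}^{(k+1)/n}\big(X(k/n)-X(s)\big)\,ds,$$
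which has norm $O(wn^{-1/2})$. The sum over $l$ is $O(n^{-1/2})$.

Since $w$ and $1/m$ are $O(n^{-1/2})$, the lemma follows. ∎

Let $\mathrm{TE}^n(\delta)$ be the sum of the terms of $\mathrm{TE}^n_{X\to Y}$ at mesh points before $\delta\in(0,1]$. We claim that

$$\mathrm{TE}^n(\delta)\ge I^n(\delta,\delta)-C(\delta+1/n). \tag{10}$$

Regard all processes as vectors indexed by these mesh points, and put

$$N=U+\sigma_Ye^Y,\qquad\Delta=f-\hat f,\qquad R=Z^Y-\hat f=N+\Delta.$$

The vector $\Delta$ is a function of $X$ and its measurement errors, so it is independent of $(U,e^Y)$. Let $H$ denote differential entropy. All entropies below are finite, because second moments are finite and Gaussian errors are present.

Both $\hat f_k$ and $R_{<k}$ are functions of $(Z^X_{<k},Z^Y_{<k})$. Hence

$$\mathrm{TE}^n(\delta)=H(Z^Y)-\sum_kH(R_k\mid Z^X_{<k},Z^Y_{<k})\ge H(Z^Y)-H(R).$$

Also,

$$I^n(\delta,\delta)\le H(Z^Y)-H(Z^Y\mid X,Z^X)=H(Z^Y)-H(N).$$

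By data processing and the Gaussian channel bound,

$$H(R)-H(N)=I(\Delta;\Delta+N)\le I(\Delta;\Delta+\sigma_Ye^Y)\le\frac{E|\Delta|^2}{2\sigma_Y^2}.$$

The vector $\Delta$ has at most $n\delta+1$ coordinates. Lemma 3 now gives (10).

**Part (a).** Take $\delta=1$ in (10). Together with (7), this shows that $\mathrm{TE}^n_{Y\to X}$ is bounded. If $I(X;Y)=\infty$, then $I^n(1,1)\to\infty$, and so $\mathrm{TE}^n_{X\to Y}\to\infty$.

**Part (b).** The path of $Y$ before time $a$ is a function of $U$ and the path of $X$ before $a$. Hence $I(\mathcal G_a;\mathcal F_b\mid\mathcal F_a)=0$, and $T_{Y\to X}=0$. Theorem 1(c) gives

$$I(X;Y)=T_{X\to Y}+J_0.$$

Given $\varepsilon>0$, choose $\tau$ with $T^\tau_{X\to Y}\ge T_{X\to Y}-\varepsilon$ and with first block $(0,\delta)$, where $\delta\le\varepsilon$. This block contributes zero to $T^{\tau,n}$. Refining the other blocks shows that

$$\mathrm{TE}^n_{X\to Y}\ge\mathrm{TE}^n(\delta)+T^{\tau,n}.$$

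By (6), (10) and $I(\delta,\delta)\ge J_0$,

$$\liminf_n\mathrm{TE}^n_{X\to Y}\ge J_0+T_{X\to Y}-(C+1)\varepsilon.$$

Letting $\varepsilon\to0$ and using (7) gives both limits. ∎

## Appendix D. Proof of Theorem 4

Write $\mathrm{TE}^n_{R\to i}$ for $\mathrm{TE}^n_{X_R\to X_i}$, and put $\kappa_i=I(X_i;X_{\mathrm{pa}(i)})$. The chain rule along a topological order gives $\sum_i\kappa_i=\mathrm{KL}(P\|Q)<\infty$. We first note that

$$\mathrm{TE}^n_{\mathrm{pa}(i)\to i}\to\kappa_i. \tag{11}$$

In case (ii) this is Theorem 3(b). In case (i), all $J_t$ vanish for the pair $(X_{\mathrm{pa}(i)},X_i)$. The continuous-time transfer entropy from $X_i$ to its parents is zero, as in Appendix C. So (11) follows from Theorem 1.

**Non-edges.** Reveal all measurements one at a time in temporal order, breaking ties arbitrarily. Consider the relative entropy between the joint law of the revealed values and the product of its $d$ marginals.

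Revealing a value of curve $i$ increases this quantity by the mutual information between that value and the revealed values of the other curves, given the revealed values of curve $i$. The increase is at least the corresponding term of $\mathrm{TE}^n_{-i\to i}$. By data processing,

$$\sum_i\mathrm{TE}^n_{-i\to i}\le\mathrm{KL}(P\|Q)=\sum_i\kappa_i.$$

Since $\mathrm{TE}^n_{R\to i}$ increases with $R$, (11) forces

$$\mathrm{TE}^n_{R\to i}\to\kappa_i\qquad\text{whenever }\mathrm{pa}(i)\subset R\subset-i. \tag{12}$$

This gives the stated limit of $\mathrm{TE}^n_{-i\to i}$. It also shows that $\mathrm{CTE}^n_{j\to i}\to0$ for $j\notin\mathrm{pa}(i)$.

**Edges.** Let $j\in\mathrm{pa}(i)$. Suppose that $\mathrm{CTE}^n_{j\to i}\to0$ along a subsequence, to which we pass. Then $\mathrm{TE}^n_{-ij\to i}\to\kappa_i$.

For $R\subset-i$ and each measurement of $X_i$, take the density of its law given the recorded past of $R\cup\{i\}$, relative to its law given the recorded past of $i$ alone. Choose versions that integrate to one for every value of the past. Let $M_n^R$ be the product of these densities, evaluated at the measurements. Then $E_P\log M^R_n=\mathrm{TE}^n_{R\to i}$.

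Let $K$ be the density of the law of $(X_{\mathrm{pa}(i)},X_i)$ relative to $P_{\mathrm{pa}(i)}\otimes P_i$, so that $E_P\log K=\kappa_i$. Extend all measures by the independent error variables. Integrating the factors successively in time gives

$$E_P\big[M^R_n/M^{-i}_n\big]\le1,\qquad E_P\big[M_n^{\mathrm{pa}(i)}/K\big]\le E_{P_{\mathrm{pa}(i)}\otimes P_i}\big[M_n^{\mathrm{pa}(i)}\big]=1.$$

If $E\rho_n\le1$ and $E\log\rho_n\to0$, then $E(\rho_n-1-\log\rho_n)\to0$, so $\rho_n\to1$ in probability. By (12) and our supposition, this applies to each of the ratios

$$M_n^{-ij}/M_n^{-i},\qquad M_n^{\mathrm{pa}(i)}/M_n^{-i},\qquad M_n^{\mathrm{pa}(i)}/K.$$

Hence $M_n^{-ij}\to K$ in $P$-probability. By regularity, the convergence also holds in $Q$-probability.

Under $Q$, replacing $X_j$ by an independent copy preserves the joint law and leaves $M_n^{-ij}$ unchanged. It therefore leaves $K$ unchanged almost surely. So $K$ has a version that does not depend on $x_j$. This means that $X_i$ and $X_j$ are conditionally independent given $X_{\mathrm{pa}(i)\setminus j}$, which contradicts minimality. ∎
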